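# THE DEPTH OF GENERAL POLICIES FOR RANDOM SLIDING-TILE PUZZLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural Description Logic Machines (NDLMs) represent general policies that have no memory and, without transitive closure, cannot tell in which direction a distant object lies. We determine how well NDLMs without transitive closure can solve the $n\times n$ sliding-tile puzzle from a uniformly random solvable state as $n$ grows. For every small $\varepsilon>0$, one NDLM of constant width and depth $\log_2\log_2\log_2(1/\varepsilon)+O(1)$ solves all but an $\varepsilon$ fraction of the instances on every large enough board, in $O(n^4)$ moves. This depth is optimal up to the additive constant. The lower bound also shows that every first-order policy, with any number of variables and with counting, fails on a positive fraction of the instances. The policy obtains memory by arranging tiles. In contrast, first-order policies for walking to a goal on an empty grid succeed on a vanishing fraction of the instances.

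## 1 INTRODUCTION

A general policy selects actions for all instances of a planning domain. Anonymous (2026) introduces NDLMs, shows that they have the expressive power of three-variable first-order logic, and uses them to learn action models and general policies. The sliding-tile puzzle is the running example for action models in that work, but it is not among the domains for which a policy is learned.

There is reason to doubt that an NDLM without the optional transitive closure can do anything useful in this puzzle. First-order logic is local. It can identify a tile that must be moved, but it cannot say whether this tile is to the left or to the right of the blank. A systematic search would find the tile, but a search needs memory.

We show that such NDLMs can nevertheless solve any fixed fraction below one of the large instances, and we determine the depth required. The failure probability can be made triply exponentially small in the depth, and no smaller. Both bounds come from the same event. With constant probability, a few tiles on the border are linked to the border again by short chains of "is next to the goal of" relations. Two such tiles suffice to search the board once. This search collects three specific tiles, whose relative positions then store the state of a finite automaton that solves the puzzle. When there are no coincidences of this kind, the blank never leaves a set of $O(n)$ cells.

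## 2 THE TASK: SLIDING TILES WITHOUT MEMORY

The objects are the cells $(y,x)\in[n]^2$, with row $1$ at the top, and $n^2-1$ tiles. As in Anonymous (2026), states are described by *at-tile*, *at-blank*, *right-of*, *above-of*, and the goal copies of the first two predicates. The four actions move the blank. The *goal* of a tile is its goal cell, and the goal of the blank is $(n,n)$. Distances between cells are Manhattan distances.

A *random instance* is a uniformly random solvable state. Its blank is uniformly distributed, and given the blank, the arrangement of the tiles is uniform in one parity class (Johnson & Story, 1879). Hence, if tile locations are revealed one at a time, each answer is uniform among the remaining possibilities, as long as at least three tiles are unrevealed.

An NDLM layer applies role inversion, concept extension, and min/max forms of quantification and composition, followed by pointwise feed-forward networks. Its policy selects an action from the set of output vectors and the set of applicable actions. Throughout, NDLMs do not use transitive closure.

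**Definition 2.1 (Rank).** A policy maps states to actions. It has *rank* $q$ if it selects the same action in any two states of the same board that satisfy the same sentences of quantifier rank $q$ in first-order logic with counting quantifiers.

Each layer aggregates over one more object, so an NDLM of depth $d\ge1$ has rank $d+1$, for any width, weights, and activations. For the same reason, fixed-depth neural logic machines, $k$-GNNs, and edge transformers on this encoding have finite rank. A policy that returns a set of actions, each of which must lead to the goal, can be made deterministic without changing its rank.

## 3 RELATED WORK

**Symbolic approaches.** Wilson (1974) characterizes the reachable states of sliding puzzles on graphs. Parberry (1995) solves the $n\times n$ puzzle in $O(n^3)$ moves, which is the optimal order, with an algorithm that uses coordinates. General policies over description logic features are learned by Francès et al. (2021), and are extended with explicit memory and registers by Bonet et al. (2024).

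**Neural approaches.** Ståhlberg et al. (2022) relate failures of GNN policies to the limits of two-variable logic, and Mao et al. (2023) bound the size of relational networks for planning through goal regression. The obstacle studied here does not depend on the number of variables. We know of no earlier bound, upper or lower, on the fraction of sliding-tile instances that a first-order policy can solve.

**Techniques.** Automata that leave markers on a grid go back to Blum & Hewitt (1967). Storing a state in the relative positions of three objects is an idea from the theory of oblivious robots (Di Luna et al., 2018). Here the three objects are passive, and they must first be found without memory. The lower bound uses Gaifman locality (Gaifman, 1982; Libkin, 2000).

## 4 THE POLICY

Let $A,B,C,F$ be the tiles with goals $(n,n-1),\dots,(n,n-4)$. We call $A,B,C$ the *tokens*. We first describe a robot with finite memory, then show how the tokens store this memory, and finally give the rules that collect the tokens.

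### 4.1 A Robot with Finite Memory

Let $k$ be a constant, fixed below, and let $m=n-k+1$. The *window* at *position* $h\in[m]^2$ is the $k\times k$ square with top-left cell $h$. Positions are ordered lexicographically.

For $h\ne(m,m)$, the *block* $K_h$ consists of the cells of this window that lie in no later window. It is the top row of the window if $h$ is in column $m$, the left column if $h$ is in row $m$, and $\{h\}$ otherwise. We set $K_{(m,m)}=\emptyset$. The blocks partition the cells outside the last window.

The robot occupies a window and has finitely many *modes*. It observes which walls the window touches and whether $F$ is in the window. A tile is *wanted* if its goal is in $K_h$, where $h$ is the robot's position if $F$ is in the window, and the cell of $F$ otherwise. No tile is wanted if that cell is not a position.

A step rearranges the tiles in the window and then shifts the window by one cell, leaving a row or column behind. There are three kinds of steps.

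- A **plain** step leaves neither $F$ nor any wanted tile behind.
- A **drop** step leaves $F$ on the top-left cell and leaves no wanted tile behind.
- A **place** step leaves the wanted tiles on their goals and keeps $F$.

The *route* starts at $(1,1)$ and goes right to the wall. It then repeatedly goes down one row, left to the wall, and right to the wall. It ends at $(m,m)$ after the last rightward pass. The program below uses plain steps unless stated otherwise.

1. Start at $(m,1)$. Follow the route to its end and back to $(1,1)$.
2. For each $h\neq(m,m)$ in order, advance to the visit of $h$ on a rightward pass. Make a drop step along the route, follow the route to its end, and follow it backward until $F$ is in the window. Then make a place step along the route.

The route can be followed in either direction using wall contacts alone. The number of modes therefore depends on neither $n$ nor $k$.

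### 4.2 Storing the Mode

Let $\sigma$ be a large enough constant and $k=6\sigma+1$. The window is the one in which $A$ has offset $(\sigma,\sigma)$ from the top-left cell. The offsets $b$ of $B$ and $c$ of $C$ range over the boxes $[2\sigma,3\sigma]^2$ and $[4\sigma,5\sigma]^2$.

For each mode $i$, choose a *special* offset $b_i$ in the interior of the first box, with pairwise distances at least $4$. Label the second box with modes by a map $\mu$ such that, for all modes $i,i'$ and each unit vector $e$, some $c$ has $\mu(c)=i$ and $\mu(c-e)=i'$. Define

$$\mathrm{mode}(b,c)=\begin{cases} i & \text{if } b=b_i,\\ \mu(c) & \text{if } b \text{ is not special.}\end{cases}$$

Thus $B$ holds the mode while $C$ moves. A step of $A$ in direction $e$ shifts the window and subtracts $e$ from both offsets, which changes the mode at the same time. Lemma A.2 turns this into a memoryless rule.

The tokens start from fixed *slots* in the window at $(m,1)$. The slots have offset $(\sigma,\sigma)$ for $A$, offset $(2\sigma-1,2\sigma)$ for $B$, and an offset labeled with the initial mode for $C$. The slot of $B$ is one row above its box.

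### 4.3 Marked Tiles

The *border* is the outermost ring of cells, and the *rim* is the union of the two outermost rings. Fix a parameter $\ell\ge1$.

**Definition 4.1 (Marks).** A tile $t_0$ is *$\rho$-marked* in a state if there are tiles $t_1,\dots,t_j$, with $0\le j\le\ell$ and none of them a token, such that each $t_{i+1}$ lies within distance $\rho$ of the goal of $t_i$, and the goal of $t_j$ is within distance $\rho$ of the rim.

Marks change when tiles move. The rules use two values of $\rho$ to allow for this.

### 4.4 Rules

Let $D=200$. The policy $\Pi_\ell$ applies the first rule whose condition holds. Ties are broken in a fixed way.

1. **Finish.** If every cell outside the last window holds its own tile, follow a shortest solution inside that window.
2. **Robot.** If the window defined by $A$ is on the board, and $B$ and $C$ are in their boxes, simulate the robot.
3. **Launch.** If all tokens are on their slots, take a shortest token-free path in the window to the cell below $B$, and swap with $B$.
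4. **Carry.** Suppose that a token off its slot is on one of the eight cells around the blank. Its next cell is the one below it if it is above the row of its slot, and the one to its left otherwise. Walk clockwise around the token to this cell, and swap with the token.
5. **Hold.** If the blank is on $(n-1,n)$, the tile on $(n,n)$ is $2$-marked, and the tiles on $(n-2,n)$ and $(n,n-1)$ are not, move left.
6. **Dive.** If the blank is in the top row and the two tiles immediately to its left are $(2+D)$-marked, move down.
7. **Drift.** On the border, move clockwise. Elsewhere, move down.

Drift turns the border into a conveyor belt. Hold keeps one marked tile in a corner until a second one arrives. The resulting pair travels along the top row, one cell per lap, and Dive searches the column behind it.

## 5 EXPRESSIVITY

**Theorem 5.1 (Optimal failure probability).** There is an absolute constant $\gamma$ such that the following hold for random instances as $n\to\infty$.

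(*Upper bound*) For every $d\ge\gamma$, there is an NDLM without transitive closure, of depth at most $d$ and width at most $\gamma$, that reaches the goal within $\gamma n^4$ moves except with probability at most

$$2^{-2^{2^{d-\gamma}}}+o(1).$$

(*Lower bound*) Every policy of rank $q$ fails to reach the goal with probability at least

$$2^{-2^{2^{q+\gamma}}}-o(1).$$

This applies with $q=d+1$ to every NDLM of depth $d$ without transitive closure.

The least depth that achieves failure probability at most $\varepsilon$ on all large boards is therefore $\log_2\log_2\log_2(1/\varepsilon)+O(1)$.

The tiles are what makes the upper bound possible. Without them, even the grid navigation task used by Anonymous (2026, Section 3.2) to introduce general policies is out of reach when the grid is given by adjacency alone.

**Proposition 5.2.** On an empty $n\times n$ grid described by *right-of* and *above-of*, a policy of fixed rank takes an agent to a uniformly random goal cell with probability $O(1/n)$.

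The proofs are in Appendix A.

## 6 CONCLUSIONS

NDLMs without transitive closure can solve any fixed fraction below one of the large sliding-tile instances, but none of them solves almost all. A high success rate on random test instances of any large size is thus compatible with the nonexistence of a general policy of finite rank.

The results concern representation. They are asymptotic, the constants are large, and we make no claim that gradient descent finds $\Pi_\ell$. The lower bound does not cover transitive closure, which makes distant rows and columns comparable. It remains open whether the plan length can be reduced to $O(n^3)$ at the same depth.

## A THEORETICAL DETAILS

The parameters $\ell$ and $q$ are fixed, and $n$ is large in terms of them.

### A.1 Proof of Theorem 5.1: Upper Bound

Whenever Finish applies, it solves the instance in $O(1)$ moves, because the parity condition for the board is then the parity condition for the last window. We may therefore ignore this rule until all blocks are filled.

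#### A.1.1 The Robot

**Lemma A.1.** The robot fills every block with its own tiles in $O(n^4)$ steps.

*Proof.* Part 1 of the program covers every cell, so it ends with $F$ in the window. Suppose that the iteration for $h$ starts with $F$ in the window and all earlier blocks filled. The tiles with goals in $K_h$ then lie in windows at positions $\ge h$. None of them is a token or $F$, whose goals are in the last window.

The drop step leaves $F$ on the cell $h$. The rest of the route visits exactly the positions later than $h$. Their windows contain neither the cell $h$ nor a cell of an earlier block. So $F$ and the earlier blocks are untouched, the set of wanted tiles is constant, and every wanted tile enters the window and stays there.

On the way back, $F$ first enters the window at position $h$. The place step then fills $K_h$, which lies in the row or column left behind. There are fewer than $n^2$ iterations of $O(n^2)$ steps each. □

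We use the following case of Wilson's theorem (1974). On a 2-connected bipartite graph that is not a cycle, closed walks of the blank realize every even permutation of the tiles. Consequently, the blank and any set of tiles that omits at least two tiles can be brought to any distinct vertices.

**Lemma A.2.** There is a memoryless rule that simulates each robot step in $O(1)$ moves. It reads only the robot's observation and the offsets of the blank, the tokens, $F$, and the wanted tiles in the window.

*Proof.* Let $G$ be the window with the three token cells removed. Each token is surrounded by a cycle of eight cells of $G$, so $G$ is 2-connected. Moves inside $G$ change neither the set of tiles in the window nor anything outside it. They therefore preserve the observation and the set of wanted tiles. The same holds for moves of $B$ and $C$ within their boxes.

Let $Z_i$ be the set of pairs $(b,c)$ with mode $i$. It is connected under unit steps of $B$ or $C$. Indeed, $B$ can reach $b_i$ through offsets that are not special, and then $C$ can move freely.

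Suppose that mode $i$ and the current observation call for direction $e$ and next mode $i'$. Fix a pair $(b^*,c^*)\in Z_i$ with $(b^*-e,c^*-e)\in Z_{i'}$. It exists by the choice of $\mu$, taking $b^*$ and $b^*-e$ not special. The rule has two cases.

- If $(b,c)\neq(b^*,c^*)$, take the first token step on a fixed shortest path to this pair in $Z_i$. The blank follows a shortest path in $G$ to the token's next cell and swaps with the token.
- If $(b,c)=(b^*,c^*)$, consider the placements in $G$ of the blank and of those tiles in the window that are wanted or equal to $F$. There are at most $k+1$ such tiles. Follow a shortest sequence of moves in $G$ to a placement that meets the requirements of the step and has the blank next to $A$ in direction $e$. One exists by Wilson's theorem. Then swap with $A$.

The mode and the observation are constant until the last swap, so the same decision is recomputed at every move. The relevant distance decreases at every move, and all distances are bounded in terms of $k$. The last swap shifts the window by $e$ and changes the mode to $i'$. □

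#### A.1.2 Collecting the Tokens

Call two states *$\delta$-close* if, for every tile other than the tokens, its cells in the two states are within distance $\delta$ of each other or are both within distance $\delta$ of the rim.

**Lemma A.3.** If $s$ and $s'$ are $\delta$-close, every tile that is $\rho$-marked in $s$ is $(\rho+\delta)$-marked in $s'$.

*Proof.* Take a chain $t_0,\dots,t_j$ in $s$. If some $t_{i+1}$ lies within distance $\delta$ of the rim, cut the chain before the first such tile. The goal of $t_i$ is then within distance $\rho+\delta$ of the rim. All remaining tiles after $t_0$ have moved by at most $\delta$. □

Call a tile *suspect* if it is $(2+2D)$-marked in the initial state. The initial state is *good* if:

- **(G1)** at least two tiles in the top row are $1$-marked;
- **(G2)** no two suspect tiles on the border are within distance $4$, and the tile $z$ on $(n-1,n-1)$ is not suspect;
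- **(G3)** the blank and the tokens have distance more than $3k$ from the border, and their columns differ pairwise by more than $3k$.

**Lemma A.4.** From a good state, $\Pi_\ell$ starts the robot at $(m,1)$ in its initial mode after $O(n^2)$ moves.

*Proof.* We describe a run, and then check that Dive and Robot apply exactly where this run assumes.

**Forming a pair.** The blank first falls to the bottom row, which lifts one tile off the border. It then circles the border. Each lap advances the border tiles counterclockwise and preserves their cyclic order.

By (G1) and Lemma A.3 with $\delta=1$, at least two border tiles are $2$-marked after the fall. Until the first dive, tiles move only within the rim. By Lemma A.3 with $\delta=0$, the marks do not change during this time.

Let $u$ be the first $2$-marked tile that is on $(n,n)$ when the blank arrives at $(n-1,n)$. Number the border tiles in the order in which the blank meets them, with $x_0=u$, and let $v=x_j$ be the next $2$-marked tile. Both tiles are suspect, so (G2) gives $j\ge3$ and shows that Hold applies.

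The blank now bypasses the corner through $(n-1,n-1)$, so that $z$ replaces $u$ in the circulating sequence. Hold applies in each lap until $v$ is on $(n,n-1)$. At that point the order on the border is

$$\dots,\ x_{-1},\ z,\ x_1,\ \dots,\ x_{j-2},\ u,\ v,\ \dots \tag{1}$$

In the next lap, $v$ is in the corner and $u$ is above the blank, so Hold does not apply. The pair climbs the right wall and enters the top row. Any later use of Hold affects only tiles behind $v$.

**Sweeping.** In each further lap, the blank passes $u$ and $v$, moves each one cell to the left, and descends. It returns along the bottom row, the left wall, and the top row. The dives thus take place in columns $n-1,n-2,\dots$, once in each. A tile that is lifted into the top row lands to the right of $v$ and does not move again.

When a dive reaches the column to the right of a token, Carry takes this token down to the row of its slot and then left to the slot. By (G3) and the spacing of the slots, this touches neither the border nor another token. The blank ends to the right of the slot, falls to the bottom row without moving a token, and resumes the sweep.

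All tokens are on their slots before the sweep reaches column $3k$. Launch then moves $B$ to a corner of its box. This offset is not special, so the robot is in its initial mode. The run has $O(n)$ laps of $O(n)$ moves.

**Dive applies as assumed.** We claim that each tile other than the tokens makes at most $D$ moves that are not between two rim cells.

Carrying a token consists of two straight runs, each started by at most eight moves. In a straight run, the token advances once per cycle of five moves, and other tiles move only sideways or backward. Each tile takes part in at most three cycles and moves at most once in each. Carrying therefore moves a tile at most $3\cdot2\cdot(8+3)=66$ times.

During the sweep, a tile off the border changes its column only through carrying, and it can return to the border only behind $v$. So it is moved by at most $67$ dives. There are at most four other falls. This proves the claim.

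Hence any two states of the run before Launch are $D$-close. By Lemma A.3, $u$ and $v$ are always $(2+D)$-marked, and every tile that is ever $(2+D)$-marked is suspect.

Any two consecutive tiles ahead of $u$ in (1) either include $z$ or started within distance $2$ of each other. The tile $x_{j-2}$ started within distance $3$ of $v$, so it is not suspect. By (G2), the first two consecutive suspect tiles that the blank passes in the top row are therefore $u$ and $v$.

**Robot does not apply early.** This rule needs all three tokens in one window. By (G3), this happens before Launch only when all three are in the rows of their slots. Then $B$ is one row above its box. □

**Lemma A.5.** A random instance is good with probability at least $1-2\exp(-2^{\ell-2})-o(1)$.

*Proof.* Condition (G3) fails with probability $O(1/n)$.

For (G2), put $\rho=2+2D$ and fix two border cells. Reveal the goals of their tiles. Whenever a revealed goal is farther than $\rho$ from the rim, reveal the goals of the tiles within distance $\rho$ of it, and continue to depth $\ell$. This reveals $O(1)$ goals.

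Two of these goals are within distance $2\rho$ of each other with probability $O(n^{-2})$. Otherwise, the two explorations involve disjoint sets of tiles. Both starting tiles are then suspect only if two distinct revealed goals are within distance $\rho$ of the rim, which also has probability $O(n^{-2})$. There are $O(n)$ pairs of border cells to consider. A single exploration shows that $z$ is suspect with probability $O(1/n)$. So (G2) fails with probability $O(1/n)$.

For (G1), we build disjoint sets $T_0,\dots,T_\ell$ of tiles, without tokens, with $|T_i|=2^in$. Let $T_0$ contain the tiles whose goals are in the top row. For $i<\ell$, reveal the cells of the tiles in $T_i$ one at a time. Call a revealed cell *bad* if it is within distance $2$ of the border or of an earlier revealed cell.

Each of the $O(n)$ revealed cells is bad with probability $O(1/n)$. By Markov's inequality, at most $\sqrt n$ are bad in total, with probability $1-o(1)$. The four neighbors of each other cell are the goals of four new tiles. Since $4(2^in-\sqrt n)\ge2^{i+1}n$, we can choose $T_{i+1}$ among these tiles.

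Every tile in $T_\ell$ is $1$-marked, and its cell is still unrevealed. At most $\sqrt n$ cells of the top row have been revealed. Now reveal the cells of $T_\ell$. Until two of them have fallen in the top row, each does so with probability at least $1/(2n)$. Splitting $T_\ell$ into halves, the probability of fewer than two is at most

$$2\left(1-\tfrac1{2n}\right)^{2^{\ell-1}n}\le2\exp(-2^{\ell-2}).\qquad\square$$

#### A.1.3 The Network

The logic $\mathcal D$ of Anonymous (2026) has Boolean operations, quantification along roles, inverse, composition, identity, the universal role, and domain restriction. Theorem 6.1 of that work computes every expression of $\mathcal D$ by an NDLM, provided that Boolean operations are realized exactly.

Identity activations suffice for this, at a constant factor in depth. Negation is affine, and conjunction is $\max(0,x+y-1)$. On two or more objects, the map $\max(0,\cdot)$ is the max-product with the identity role, which is an input channel.

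The $\rho$-marked tiles form the concept

$$\exists(\mathit{id}\sqcup S_\rho)^{\ell}.G_\rho .$$

Here $S_\rho(t,t')$ says that $t'$ is not a token and lies within distance $\rho$ of the goal of $t$. The concept $G_\rho$ contains the tiles whose goals are within distance $\rho$ of the rim. For $\rho\in\{2,2+D\}$, these are fixed expressions of $\mathcal D$. For $\ell=2^j$, the power takes $j$ layers of repeated squaring, during which a constant number of other channels are copied.

Given the two marks, each action of $\Pi_\ell$ is a fixed Boolean combination of the condition of Finish and finitely many tests. A test concerns a cell at a fixed offset from the blank, a corner, a token, or $F$. It asks whether this cell exists, is blank, holds a marked tile, or holds the tile whose goal is another such cell. Offsets are compositions of the grid roles and their inverses, and the universal role makes each answer available at every object. All these conditions are therefore expressions of $\mathcal D$ that do not depend on $\ell$.

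Thus $\Pi_{2^j}$ is an NDLM policy of constant width and depth $j+O(1)$. By Lemmas A.1, A.2, A.4, and A.5, it reaches the goal in $O(n^4)$ moves except with probability $2\exp(-2^{2^j-2})+o(1)$. For $j\ge3$, the first term is at most $2^{-2^{2^{j-1}}}$. This proves the upper bound. □

### A.2 Proof of Theorem 5.1: Lower Bound

Two objects are adjacent if they occur together in a true atom. The *$r$-neighborhood* of a tuple is the substructure induced by the objects within $r$ such steps of it, with the tuple distinguished.

We use the following locality theorem (Libkin, 2000), with a generous radius. Let $r=2^{q+2}$. If two tuples of a finite structure have isomorphic $r$-neighborhoods, they satisfy the same formulas of quantifier rank $q$ in first-order logic with counting.

Put $R=r+1$. The *view* of a cell lists its distances to the four sides of the border, each capped at $R$. Condition on the initial cell of the blank. Let $U$ consist of its row, its column, and all cells within distance $R$ of the border. Then $|U|=O(Rn)$.

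**Lemma A.6.** A walk from the initial cell whose moves depend only on the current view stays in $U$.

*Proof.* Call a column *inner* if its distance from the first and last columns exceeds $R$, and define inner rows in the same way. A cell in an inner column has the same view as its left and right neighbors. A walk that enters such a cell horizontally therefore repeats that move.

It follows that a vertical move in an inner column is preceded only by vertical moves, and so takes place in the initial column. Likewise, a horizontal move in an inner row takes place in the initial row. A cell outside $U$ has an inner row and an inner column, neither of them initial, so it cannot be entered. □

Add to the grid a *jump* from each nonblank cell to the goal of its tile. Search this graph breadth-first from $U$, using jumps in both directions. At each cell at most $R$ steps from $U$, follow its outgoing and incoming jumps, unless they have been followed already. Call the other end of each such jump a *landing*. The state is *generic* if every landing has grid distance more than $4R$ from $U$ and from the landing of every other jump.

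**Lemma A.7.** A random instance is generic with probability at least $\exp(-2^{O(R)})-o(1)$.

*Proof.* The graph has degree at most six, so there are at most $2\cdot7^R|U|$ landings. For some $\Lambda=2^{O(R)}$, the search therefore follows at most $\Lambda n$ jumps, and at most $\Lambda n$ cells are forbidden for each landing. Given the earlier answers, each landing is uniform among at least $n^2/2$ cells. The probability is at least $(1-2\Lambda/n)^{\Lambda n}$, which tends to $e^{-2\Lambda^2}$. □

**Lemma A.8.** Among the states obtained from a generic state by rearranging the blank and the tiles within $U$, the action of a rank-$q$ policy depends only on the view of the blank.

*Proof.* Every cell at most $R$ steps from $U$ is within grid distance $R$ of $U$ or of exactly one landing. These pieces of the grid are disjoint and nonadjacent, the pieces around landings do not touch the border, and the jumps connect the pieces as a tree.

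Every cell has one outgoing and one incoming jump, except that the blank has no outgoing jump and $(n,n)$ has no incoming one. Up to the explored depth, the branch behind a jump therefore depends only on the direction of that jump. Rearranging $U$ preserves this description, since it only reattaches the branches of the tiles in $U$.

**Exchanging two tiles.** Let tiles $t,t'$ lie on cells $p,p'\in U$. Delete the two atoms that give their locations. In the resulting structure, the $r$-neighborhoods of $t$ and $t'$ are isomorphic. They are disjoint from, and not adjacent to, each other and the $r$-neighborhood of $(p,p')$. So $(t,t',p,p')$ and $(t',t,p,p')$ have isomorphic $r$-neighborhoods.

A sentence about the state becomes a formula of the same rank about this tuple, by restoring the deleted atoms with equalities. By locality, exchanging $t$ and $t'$ preserves all sentences of rank $q$. Hence the action depends only on the cell of the blank.

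**Relocating the blank.** Let the blank be on $p\in U$ and a tile $t$ on $p'\in U$. Suppose that the two cells have the same view and are more than $2R$ apart. Delete the atoms that locate the blank and $t$.

Distinct cells with the same view are farther than $r$ from every corner. Thus $p$ and $p'$ now have isomorphic $r$-neighborhoods. The neighborhoods of $p$, $p'$, and $t$ are pairwise disjoint and nonadjacent. Locality applied to $(p,p',t)$ and $(p',p,t)$ shows that exchanging the blank with $t$ preserves the action.

Finally, let $p\ne p'$ have the same view and be at most $2R$ apart. A view shared by two cells is shared by a line of $n-2R$ cells in $U$. We can therefore compare both with a third cell that is far from each. □

By Lemmas A.6 and A.8 and induction on the number of moves, the blank never leaves $U$ when the initial state is generic. The tiles in $U$ then stay in $U$. Their goals are landings, which lie outside $U$, so the instance is not solved. Since $R=2^{q+2}+1$, Lemma A.7 gives the lower bound. □

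### A.3 Proof of Proposition 5.2

Define $r$, $R$, views, and $U$ as above, using the agent's initial cell. All but an $O(1/n)$ fraction of the goals have distance at least $R$ from the border. For these goals, and while the agent is more than $2R$ away from the goal, the agent's view determines the $r$-neighborhood of the pair (agent, goal) in the bare grid.

By locality, the agent follows one walk that depends only on views, the same for all these goals, until it comes within distance $2R$ of the goal. This walk stays in $U$ by Lemma A.6. Only $O(n)$ of the $n^2$ goals are within distance $2R$ of $U$. □
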